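# A Short Proof of Time and Ratio Average Cost Optimality for Semi-Markov Control Processes under Drift and Minorization Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorems of Luque-Vásquez and Vega-Amaya on semi-Markov control models with Borel spaces, unbounded costs and unbounded mean holding times, with one necessary correction. Under their growth, drift, minorization and holding time conditions, the time and ratio average costs of each stationary policy agree. Under their compactness and continuity conditions as well, some stationary policy attains the finite-horizon optimality equation and is ratio optimal. This policy is also time optimal if the optimal ratio is nonnegative, or if the holding times satisfy a state-by-state uniform integrability condition. The original statement has neither proviso, and a one-state example shows that it is then false. The proof includes the construction of a solution of the optimality equation and uses no ergodic, renewal or martingale theorem.

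## 1 Introduction

This note concerns the two usual long-run criteria for semi-Markov control. The *ratio* criterion divides the expected cost of $n$ transitions by their expected duration. The *time* criterion divides the expected cost up to time $t$ by $t$. The main theorem of Luque-Vásquez and Vega-Amaya [5, Theorem 4.9] asserts that, under stability and continuity hypotheses, one stationary policy is optimal for both. We give a short proof of that theorem and of its companions [5, Theorems 4.6 and 4.7]. One assertion has to be amended: when the optimal ratio is negative, a nonstationary policy may have a smaller time average cost than every stationary one (Example 4.11). For that case we add a condition on the holding times. All other assertions of the three theorems are proved with no added hypothesis.

For countable state spaces the two criteria were compared by Ross [7], Yushkevich [11] and Schäl [8]. For Borel spaces, the closest work besides [5] is that of Jaśkiewicz [4], who assumes bounded mean holding times and somewhat different stability conditions. Her corrigendum recognizes that the holding time in progress at time $t$ needs a further hypothesis, and imposes uniform integrability over all states and controls. Both [4] and [5] import the optimality equation and the ergodic theory of the embedded chains, and then apply optional stopping. The real difficulty is to show that the resulting terminal terms are $o(t)$. In [4] this takes a decomposition at returns to a small set, renewal function estimates and universally measurable selectors. In [5] it rests on two formulas that do not hold in general (Remark 4.12).

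We replace that analysis with one observation, Lemma 5.2: if functions dominated by the Lyapunov function decrease pointwise to zero, then so do their long-run expected averages. Its proof is a few lines long, and it disposes of both terminal terms at once. The other ingredients are known, and we prove them in the form needed.

- The contraction obtained by subtracting the minorizing measure comes from Vega-Amaya [9], [10].
- Finding the optimal value as the zero of a parametrized total cost is familiar from finite models; see Bertsekas [1].
- The two bounds in Lemma 5.1(b) are versions of a bound of Yushkevich [11] and of the Comparison Theorem in [6], which [4] also uses.
- The truncation in Lemma 5.3 is a standard device for stopped random walks; see [3].

Beyond basic integration, we use only Banach's fixed point theorem, Dini's theorem and a measurable selection theorem.

Sections 2 and 3 describe the model and the criteria. Section 4 contains the hypotheses, the theorems and the counterexample, and Section 5 contains the proofs.

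Throughout, "measurable" means Borel measurable. We write $\mu(u)=\int u\,d\mu$, $s\wedge r=\min\{s,r\}$ and $s^+=\max\{s,0\}$. The notation $u_n\downarrow0$ refers to pointwise monotone convergence.

## 2 The model

The state space $\mathbf X$ and the control space $\mathbf A$ are Borel spaces, and $A(x)\subset\mathbf A$ is the set of controls allowed at $x$. The set $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The set $\mathbb F$ of measurable maps $f$ with $f(x)\in A(x)$ for all $x$ is nonempty.

At the $k$th decision epoch the state is $x_k$ and a control $a_k\in A(x_k)$ is selected. After a holding time $\delta_{k+1}\ge0$ the state becomes $x_{k+1}$. Conditionally on
$$\mathcal G_k:=\sigma(x_0,a_0,\delta_1,\dots,\delta_k,x_k,a_k),$$
the laws of $x_{k+1}$ and $\delta_{k+1}$ are given by stochastic kernels $Q(\cdot|x_k,a_k)$ and $F(\cdot|x_k,a_k)$. These two variables need not be conditionally independent. Put
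$$T_0:=0,\qquad T_n:=\delta_1+\dots+\delta_n,\qquad N(t):=\sup\{n:T_n\le t\}.$$

The class $\Pi$ consists of all policies, possibly randomized and history dependent. Each $f\in\mathbb F$ is identified with the stationary policy $a_k=f(x_k)$. Expectation under $\pi$ from $x_0=x$ is written $E_x^\pi$.

We write $Qu(x,a)=\int u(y)Q(dy|x,a)$, and likewise for other kernels. A subscript $f$ means that $a=f(x)$ has been substituted. Functions on $\mathbf X$ are also viewed as functions on $\mathbb K$.

## 3 Expected average cost criteria

Let $C(x,a,s)$ be the cost of a sojourn of length $s$. The mean holding time and the mean cost are
$$\tau(x,a):=\int s\,F(ds|x,a),\qquad c(x,a):=\int C(x,a,s)\,F(ds|x,a).$$
As in [5, (12)–(14)], we express the criteria through $c$. Set
$$J_t(\pi,x):=E_x^\pi\sum_{k=0}^{N(t)}c(x_k,a_k),\qquad \Phi_n(\pi,x):=E_x^\pi\sum_{k=0}^{n-1}c(x_k,a_k).$$
The *time* and *ratio expected average costs* are, respectively,
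$$J(\pi,x):=\limsup_{t\to\infty}\frac{J_t(\pi,x)}{t},\qquad \Phi(\pi,x):=\limsup_{n\to\infty}\frac{\Phi_n(\pi,x)}{E_x^\pi T_n}.$$
Lemma 5.1 shows that the expectations are finite under our hypotheses.

## 4 Assumptions and Main Results

The assumptions and theorems are numbered as in [5].

**Assumption 4.1.** For some measurable $W:\mathbf X\to[1,\infty)$ and some constant $M$, we have $|c|\le MW$ and $\tau\le MW$ on $\mathbb K$.

Let $B_W$ be the Banach space of measurable functions $u$ on $\mathbf X$ with $\|u\|:=\sup|u|/W<\infty$.

**Assumption 4.2.** For some nonzero measure $\nu$ on $\mathbf X$, measurable $\phi\ge0$ on $\mathbb K$ and $\beta\in(0,1)$:

(a) $\nu(W)<\infty$;

(b) $Q(\cdot|x,a)\ge\phi(x,a)\nu(\cdot)$ on $\mathbb K$;

(c) $QW\le\beta W+\phi\,\nu(W)$ on $\mathbb K$.

Part (d) of this assumption in [5] will not be needed.

**Remark 4.3.** Since $0<\nu(\mathbf X)\le\nu(W)<\infty$, we may rescale $\nu$ and $\phi$, keeping their product fixed, so that $\nu(\mathbf X)=1$. We do so from now on. Then $\phi\le1$, and the nonnegative kernel $R(\cdot|x,a):=Q(\cdot|x,a)-\phi(x,a)\nu(\cdot)$ satisfies
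$$RW\le\beta W,\qquad Qu\le Ru+\nu(u)\quad\text{for }0\le u\in B_W. \tag{1}$$

**Assumption 4.4.** For some $\sigma,\epsilon>0$, we have $F((\sigma,\infty)|x,a)\ge\epsilon$ on $\mathbb K$.

With $\theta:=\epsilon\sigma$, this gives
$$\tau(x,a)\ge\int(s\wedge\sigma)\,F(ds|x,a)\ge\theta. \tag{2}$$

The next lemma serves only to identify the constants in the theorems.

**Lemma 4.5.** Under Assumption 4.2, each $Q_f$, $f\in\mathbb F$, has a unique invariant probability measure $\mu_f$, and $\mu_f(W)<\infty$.

**Theorem 4.6.** Let Assumptions 4.1, 4.2 and 4.4 hold. Let $f\in\mathbb F$ and put $\rho_f:=\mu_f(c_f)/\mu_f(\tau_f)$. The Poisson equations
$$h_f=c_f-\rho_f\tau_f+Q_fh_f,\qquad \widehat h_f=c_f-\mu_f(c_f)+Q_f\widehat h_f \tag{3}$$
have solutions in $B_W$. Any such solutions satisfy, for all $x\in\mathbf X$ and $t>0$,
$$J_t(f,x)=\rho_fE_x^f\sum_{k=0}^{N(t)}\tau_f(x_k)+h_f(x)-E_x^fh_f(x_{N(t)+1}), \tag{4}$$
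$$J_t(f,x)=\mu_f(c_f)E_x^f[N(t)+1]+\widehat h_f(x)-E_x^f\widehat h_f(x_{N(t)+1}). \tag{5}$$

**Theorem 4.7.** Under Assumptions 4.1, 4.2 and 4.4,
$$J(f,x)=\Phi(f,x)=\rho_f\qquad\forall f\in\mathbb F,\ x\in\mathbf X,$$
and both upper limits are limits.

To optimize over policies we use the following conditions.

**Assumption 4.8.** For every $x\in\mathbf X$:

(a) $A(x)$ is compact;

(b) $c(x,\cdot)$ is lower semicontinuous;

(c) $\tau(x,\cdot)$ and $\phi(x,\cdot)$ are continuous;

(d) $Qu(x,\cdot)$ is continuous for every bounded measurable $u$, and for $u=W$.

The next condition is not in [5]. We impose it only when the optimal ratio is negative.

**Condition (U).** There are measurable functions $r_n\downarrow0$ on $\mathbf X$ such that
$$\int(s-n)^+F(ds|x,a)\le r_n(x)\qquad\forall(x,a)\in\mathbb K,\ n\ge1.$$

**Theorem 4.9.** Under Assumptions 4.1, 4.2, 4.4 and 4.8, there are $\rho^*\in\mathbb R$, $f^*\in\mathbb F$ and $h^*\in B_W$ with the following properties for every $x\in\mathbf X$.

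(a) For each $t>0$,
$$h^*(x)=\inf_{\pi\in\Pi}\Big[J_t(\pi,x)-\rho^*E_x^\pi\sum_{k=0}^{N(t)}\tau(x_k,a_k)+E_x^\pi h^*(x_{N(t)+1})\Big],$$
and $f^*$ attains the infimum.

(b) $J(f^*,x)=\Phi(f^*,x)=\rho^*=\inf_{\pi\in\Pi}\Phi(\pi,x)=\inf_{f\in\mathbb F}J(f,x)$.

(c) If $\rho^*\ge0$ (in particular, if $c\ge0$), or if (U) holds, then $\liminf_{t\to\infty}J_t(\pi,x)/t\ge\rho^*$ for every $\pi\in\Pi$. Consequently $\rho^*=\inf_{\pi\in\Pi}J(\pi,x)$.

**Remark 4.10.** Condition (U) requires no uniformity in $x$. Under Assumptions 4.1 and 4.8 it holds whenever $a\mapsto F(\cdot|x,a)$ is weakly continuous for each $x$, and so whenever the control sets are finite. Indeed,
$$\int(s-n)^+F(ds|x,a)=\tau(x,a)-\int(s\wedge n)F(ds|x,a)$$
is then continuous in $a$, and fact (F2) of Section 5 applies.

In [5] the equality $\rho^*=\inf_\pi J(\pi,x)$ is asserted without the proviso in (c). The proviso cannot be dropped.

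**Example 4.11.** Take a single state $x$, with $A(x)=[0,1]$ and $C\equiv-1$. Under a control $a>0$, the holding time is $1$ with probability $1-a$ and $1+1/a$ with probability $a$. Under $a=0$ it is $2$. Thus $\tau\equiv2$, and every hypothesis of [5] holds with $W=\phi=1$, $\nu$ the unit mass, $M=2$ and $\beta=\sigma=\epsilon=1/2$. Every policy has ratio cost $-1/2$. By Theorem 4.7, every stationary policy has time cost $-1/2$.

Let $\pi$ use $a_k=2^{-k-3}$ for $k\ge0$. With probability at least $1-\sum_ka_k=3/4$, all holding times equal $1$, and then $N(t)+1>t$. Therefore
$$J(\pi,x)\le-\tfrac34<-\tfrac12=\rho^*.$$
The two optimal values differ, and no stationary policy is time optimal.

**Remark 4.12.** The proof of Theorem 4.9 in [5] multiplies $E_x^\pi T_{N(t)+1}\ge t$ by $\rho^*$, which requires $\rho^*\ge0$. Two other steps fail regardless of the sign. Consider the uncontrolled model on $\{1,2,\dots\}$ with $Q(\{y\}|x)=\nu(\{y\})=2^{-y}$, $\phi=1$, $W(y)=y$, $C=0$ and $\delta_k=x_k$. It satisfies all the assumptions, with $\tau\equiv2$. Here $E[W(x_1)|x_0,\delta_1]=\delta_1$ is unbounded, contrary to [5, (30)]. Also $ET_{N(1)}=1/2$ while $E\sum_{k<N(1)}\tau(x_k)=1$, contrary to the first identity in [5, (35)].

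## 5 Proofs

Assumptions 4.1, 4.2 and 4.4 are in force. Given $\pi$ and $x$, write $E=E_x^\pi$, let $I_k$ be the indicator of $\{T_k\le t\}$, and define
$$m_t(g):=E\sum_{k\ge0}I_k\,g(x_k,a_k)=E\sum_{k=0}^{N(t)}g(x_k,a_k).$$
Thus $J_t(\pi,x)=m_t(c)$. Note that $I_k$ is $\mathcal G_k$-measurable and $I_{k+1}\le I_k$.

**Lemma 5.1.** For every $\pi\in\Pi$, $x\in\mathbf X$, $t>0$ and $u\in B_W$:

(a) $E\sum_{k<n}(u-Qu)(x_k,a_k)$ is bounded in $n$, and $n\theta\le ET_n<\infty$;

(b) $m_t(1)\le(t+\sigma)/\theta$ and $(1-\beta)m_t(W)\le W(x)+\nu(W)m_t(1)$;

(c) $m_t(\tau)=ET_{N(t)+1}\ge t$ and $m_t(u-Qu)=u(x)-Eu(x_{N(t)+1})$.

**Proof of Lemma 5.1.** (a) By (1), $QW\le\beta W+\nu(W)$, so $EW(x_n)\le W(x)+\nu(W)/(1-\beta)$ for all $n$. The expected sum telescopes to $u(x)-Eu(x_n)$ and is therefore bounded. The bounds on $ET_n$ follow from $\theta\le\tau\le MW$.

(b) On every path, $\sum_{k\le n}I_k(\delta_{k+1}\wedge\sigma)\le T_j+\sigma\le t+\sigma$, where $j$ is the last index $k\le n$ with $I_k=1$. Taking expectations and using (2) gives $\theta m_t(1)\le t+\sigma$. In particular, $N(t)<\infty$ almost surely. Next,
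$$E[I_{k+1}W(x_{k+1})]\le E[I_k\,QW(x_k,a_k)]\le\beta E[I_kW(x_k)]+\nu(W)EI_k.$$
Hence the finite numbers $s_n:=\sum_{k\le n}E[I_kW(x_k)]$ satisfy $s_n\le W(x)+\beta s_n+\nu(W)m_t(1)$. Rearrange and let $n\to\infty$.

(c) Take expectations in
$$\sum_kI_k\delta_{k+1}=T_{N(t)+1}>t,\qquad \sum_kI_k[u(x_k)-u(x_{k+1})]=u(x)-u(x_{N(t)+1}),$$
conditioning the $k$th term on $\mathcal G_k$. Termwise integration is allowed because the first series is nonnegative and, for the second, $m_t(W)+m_t(QW)<\infty$ by (b). ■

Under Assumption 4.8 we have three standard facts.

**(F1)** If $g:\mathbb K\to\mathbb R$ is measurable and lower semicontinuous in $a$, then some $f\in\mathbb F$ satisfies $g_f(x)=\min_{a\in A(x)}g(x,a)$ for all $x$. In particular, the minimum is measurable. This is the selection theorem [2, Corollary 1] for a Borel set with compact sections.

**(F2)** If the functions $g_n:\mathbb K\to\mathbb R$ are measurable, continuous in $a$, and $g_n\downarrow0$, then the functions $\max_ag_n(\cdot,a)$ are measurable and decrease to $0$. This follows from (F1) and Dini's theorem on each $A(x)$.

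**(F3)** For $u\in B_W$, both $Qu$ and $Ru$ are continuous in $a$. Indeed, for measurable $v\ge0$ the function $Qv=\sup_nQ(v\wedge n)$ is lower semicontinuous in $a$. Apply this to $v=\|u\|W\pm u$, and use the continuity of $QW$ and $\phi$.

We come to the key step. Given $\pi$ and $x$, define
$$\Lambda(u):=\limsup_{t\to\infty}\frac{m_t(u)}t,\qquad 0\le u\in B_W.$$
This functional is monotone and positively homogeneous, and $\Lambda(W)<\infty$ by Lemma 5.1(b).

**Lemma 5.2.** Let Assumption 4.8 hold. If $u_n\in B_W$ and $u_n\downarrow0$, then $\Lambda(u_n)\downarrow0$.

**Proof of Lemma 5.2.** For $0\le u\in B_W$ put $Su:=\max_aRu(\cdot,a)$. This function is measurable by (F1) and (F3), and $0\le Su\le\beta\|u\|W$. By Lemma 5.1(c) and (1),
$$m_t(u)\le u(x)+m_t(Qu)\le u(x)+\nu(u)m_t(1)+m_t(Su).$$
Dividing by $t$ and using Lemma 5.1(b), we get
$$\Lambda(u)\le\nu(u)/\theta+\Lambda(Su). \tag{6}$$
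Dominated convergence gives $\nu(u_n)\downarrow0$ and $Ru_n\downarrow0$. Hence $\lim_n\Lambda(u_n)\le\lim_n\Lambda(Su_n)$ by (6), and $Su_n\downarrow0$ by (F2). The same argument therefore applies to the sequence $Su_n$. After $j$ repetitions,
$$\lim_n\Lambda(u_n)\le\lim_n\Lambda(S^ju_n)\le\beta^j\|u_1\|\Lambda(W).$$
Let $j\to\infty$. ■

**Lemma 5.3.** Let Assumption 4.8 hold. For every $\pi$ and $x$, as $t\to\infty$:

(a) $EW(x_{N(t)+1})=o(t)$;

(b) if (U) holds, then $m_t(\tau)=t+o(t)$.

**Proof of Lemma 5.3.** For (a), let $Z_k:=W(x_k)$ and $u_n:=\max_aQ[(W-n)^+](\cdot,a)$. For (b), let $Z_k:=\delta_k$ and $u_n:=r_n\wedge MW$. In both cases
$$u_n\in B_W,\qquad u_n\downarrow0,\qquad E[(Z_{k+1}-n)^+|\mathcal G_k]\le u_n(x_k).$$
In case (a) this follows from (1), (F2) and (F3), and in case (b) from (U) and $\tau\le MW$. Now
$$Z_{N(t)+1}\le n+\sum_kI_k(Z_{k+1}-n)^+,$$
so $EZ_{N(t)+1}\le n+m_t(u_n)$. Thus $\limsup_tEZ_{N(t)+1}/t\le\Lambda(u_n)$ for every $n$, and Lemma 5.2 gives $EZ_{N(t)+1}=o(t)$. This is (a). Part (b) follows from Lemma 5.1(c) and $t<T_{N(t)+1}\le t+\delta_{N(t)+1}$. ■

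**Proposition 5.4.** Let Assumption 4.8 hold. There are $\rho^*\in\mathbb R$, $h^*\in B_W$ and $f^*\in\mathbb F$ such that
$$c-\rho^*\tau\ge h^*-Qh^*\quad\text{on }\mathbb K,\qquad\text{with equality when }a=f^*(x). \tag{7}$$

**Proof of Proposition 5.4.** For $\rho\in\mathbb R$ define
$$L_\rho u:=\min_a\,[c-\rho\tau+Ru](\cdot,a).$$
By (F1), (F3) and (1), this is a monotone map of $B_W$ into itself, and
$$\|L_\rho u-L_{\rho'}v\|\le M|\rho-\rho'|+\beta\|u-v\|.$$
So $L_\rho$ has a unique fixed point $v_\rho$, and $\|v_\rho-v_{\rho'}\|\le M|\rho-\rho'|/(1-\beta)$.

If $\rho'>\rho$, then (2) gives $L_{\rho'}v_\rho\le v_\rho-\theta(\rho'-\rho)$. By monotonicity, the iterates $L_{\rho'}^nv_\rho$ decrease to their limit $v_{\rho'}$. Hence
$$v_{\rho'}\le v_\rho-\theta(\rho'-\rho).$$
The continuous function $\rho\mapsto\nu(v_\rho)$ thus tends to $\mp\infty$ as $\rho\to\pm\infty$, and has a zero $\rho^*$. For $h^*:=v_{\rho^*}$ we have $\nu(h^*)=0$, so $Rh^*=Qh^*$. The equation $h^*=L_{\rho^*}h^*$ and (F1) now give (7). ■

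**Proof of Lemma 4.5.** The measure $\lambda:=\sum_{n\ge0}\nu R_f^n$ satisfies $\lambda(W)\le\nu(W)/(1-\beta)$ and $\lambda=\nu+\lambda R_f$. Comparing total masses gives $\lambda(\phi_f)=1$. Hence $\lambda Q_f=\lambda R_f+\nu=\lambda$, and we take $\mu_f:=\lambda/\lambda(\mathbf X)$.

Any invariant probability measure $\mu$ satisfies $\mu=\mu(\phi_f)\nu+\mu R_f$. Since $\mu R_f^n(\mathbf X)\le\mu(1\wedge\beta^nW)\to0$, iteration gives $\mu=\mu(\phi_f)\lambda$. So $\mu=\mu_f$. ■

For $f\in\mathbb F$, the *$f$-model* is obtained by replacing each $A(x)$ with $\{f(x)\}$. It satisfies Assumption 4.8 trivially. It also satisfies (U), with $r_n(x)=\int(s-n)^+F(ds|x,f(x))$, because $\tau_f$ is finite. Lemma 5.3 and Proposition 5.4 therefore apply to it, whether or not the original model satisfies Assumption 4.8 or (U).

**Proof of Theorem 4.6.** Proposition 5.4 for the $f$-model gives $\rho\in\mathbb R$ and $h_f\in B_W$ with $c_f-\rho\tau_f=h_f-Q_fh_f$. Integration against $\mu_f$ shows that $\rho=\rho_f$. The same argument, keeping $c$ and $Q$ but making all holding times equal to $1$, gives $\widehat h_f$. Applying $m_t$ to the equations (3) and using Lemma 5.1(c) yields (4) and (5). ■

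**Proof of Theorem 4.7.** By (4) and Lemma 5.3 for the $f$-model, $J_t(f,x)=\rho_ft+o(t)$. By (3) and Lemma 5.1(a), $\Phi_n(f,x)=\rho_fET_n+O(1)$ and $ET_n\to\infty$. ■

**Proof of Theorem 4.9.** Take $(\rho^*,f^*,h^*)$ from Proposition 5.4, and fix $\pi$ and $x$. Applying $m_t$ to (7) and using Lemma 5.1(c), we obtain
$$J_t(\pi,x)\ge\rho^*m_t(\tau)+h^*(x)-Eh^*(x_{N(t)+1}), \tag{8}$$
with equality for $\pi=f^*$. This is (a).

Integrating the equality in (7) against $\mu_{f^*}$ gives $\rho^*=\rho_{f^*}$, so $J(f^*,x)=\Phi(f^*,x)=\rho^*$ by Theorem 4.7. Summing (7) over the first $n$ transitions and using Lemma 5.1(a) gives $\Phi_n(\pi,x)\ge\rho^*ET_n-O(1)$. Hence $\Phi(\pi,x)\ge\rho^*$. In particular, $J(f,x)=\Phi(f,x)\ge\rho^*$ for every $f\in\mathbb F$. This proves (b).

Finally, (8) and Lemma 5.3(a) give
$$\liminf_{t\to\infty}\frac{J_t(\pi,x)}t\ge\liminf_{t\to\infty}\rho^*\frac{m_t(\tau)}t.$$
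If $\rho^*\ge0$, the right side is at least $\rho^*$ because $m_t(\tau)\ge t$. Under (U), it equals $\rho^*$ by Lemma 5.3(b). Together with (b), this proves (c). ■
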